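\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\area}{area}

\begin{document}
\begin{frontmatter}
\title{The optimal distribution of proxy points for 3D Laplace problems in convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The proxy surface method compresses the 3D Laplace kernel by sampling the far field at finitely many points. We determine where these points must lie as the error $\varepsilon$ tends to zero, for any convex source region and any convex proxy surface separated from it, boxes included. There is a measure $\nu$ on the proxy surface such that every selection with error amplification $\varepsilon^{-o(1)}$ has at least $(\nu(O)-o(1))\log^2(1/\varepsilon)$ points in each open set $O$. One selection attains all these bounds together, so every such selection of asymptotically minimal size is distributed according to $\nu$. The same holds, with a second measure, for the representative points of an interpolative decomposition over the whole source region. In contrast to the planar case, $\nu$ is in general not the electrostatic distribution. On a box, its density vanishes at the edges.
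\end{abstract}
\end{frontmatter}

\section{Introduction}

Hierarchical matrix methods for the kernel $K(x,y)=1/|x-y|$ must compress the interactions between a source region $\X$ and its far field $\Y$. The proxy surface method \cite{MR,HG} replaces $\Y$ by a finite set $Y_p$ on its inner boundary $\Gamma$ and then computes an interpolative decomposition (ID) \cite{CGMR}. The kernel independent FMM \cite{YBZ} samples potentials in a similar way. Usually $\X$ is a box, $\Gamma$ is a sphere or a larger box, and $Y_p$ is spread uniformly over $\Gamma$.

Xing and Chow \cite{XC} bounded the error of the method when $\X$ is a ball, $\Gamma$ is a concentric sphere and $Y_p$ is a spherical design. Spherical quadrature also underlies the analysis in \cite{FK}, and circular proxy curves for planar kernels are studied in \cite{YXY,LX}. For other shapes, proxy points can be selected by rank-revealing QR \cite{XC2}. This produces points but does not say where they will lie, or where they have to lie.

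In the plane the answer is classical. The points that maximize a Cauchy determinant are asymptotically distributed like the electrostatic charges on the two plates of a condenser \cite{Bagby}. In 3D, the concentric case is a question about spherical harmonics, whose Fekete points are uniformly distributed \cite{MO}. For holomorphic functions of several variables there is a general theory, both of the distribution of points \cite{BBW} and of their number \cite{BN}. We know of no distribution theorem for the 3D Laplace kernel beyond spherical geometry. One obstacle is that a harmonic function cannot be localized by multiplying it by another one.

In this paper, we determine the distribution whenever $\X$ and $\Gamma$ are convex and separated, with no smoothness assumption. Consider selections with error $\varepsilon\to0$ and error amplification $\varepsilon^{-o(1)}$. Theorem~\ref{thm} gives a sharp lower bound for the number of proxy points in every open set, and shows that all such selections of asymptotically minimal size have the same limiting distribution. It gives the same conclusions for the representative points of an ID over all of $\X$. For smooth, positively curved boundaries, the two densities are read off from one obstacle problem in $\C^2$.

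The proof follows Landau's principle \cite{Landau} of comparing a number of points with a number of concentrated functions. We concentrate potentials in frequency by using plane waves and Berman's method for weighted spaces of holomorphic functions \cite{Berman}. This is enough for strictly convex surfaces, but it cannot distinguish between points of a flat face. For those we show that, on potentials of nearly fixed frequency, the generators of dilation and rotation can play the role of multiplication by the coordinates.

\section{Background}

A \emph{convex body} is a compact convex subset of $\R^3$ with nonempty interior. A \emph{convex pair} consists of convex bodies $\X$ and $\D$ with $\X\subset\inte\D$. Put
\[
\Gamma=\partial\D,\qquad \Y=\R^3\setminus\inte\D,\qquad g=\dist(\X,\Y),
\]
and place the origin in $\inte\X$. Let $h_B(\omega)=\max_{x\in B}x\cdot\omega$. The pair is \emph{smooth} if, for $B=\X$ and $B=\D$, the function $h_B$ is $C^\infty$ away from $0$ and $h_B-a|\cdot|$ is convex for some $a>0$. Smooth pairs are dense in the Hausdorff metric.

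A \emph{charge} is a compactly supported complex measure $\mu$. Its total variation is $\|\mu\|$ and its potential is $K\mu=\int K(x,\cdot)\,d\mu(x)$. We write $\|f\|_Z=\sup_Z|f|$. To treat proxy points and representative points together, let
\[
(P,Q)=(\Y,\X)\qquad\text{or}\qquad(P,Q)=(\X,\Y).
\]
A finite set $Z\subset P$ is an \emph{$(\varepsilon,A)$-set} if
\begin{equation}\label{eq:set}
\|K\mu\|_P\leqslant A\|K\mu\|_Z+\varepsilon\|\mu\|\qquad\text{for every charge $\mu$ on $Q$.}
\end{equation}

For $P=\Y$, this is the error bound of the proxy surface method. The row error $e_i(y)=K(x_i,y)-u_i^TK(X_{\rm rep},y)$ of an ID is the potential of a charge on $\X$, so \eqref{eq:set} with $Z=Y_p$ gives
\[
\|e_i\|_\Y\leqslant A\|e_i\|_{Y_p}+\varepsilon(1+\|u_i\|_1).
\]
Proposition 1 of \cite{XC} yields a bound of this form with $A=O(\log(1/\varepsilon))$. For $P=\X$, inequality \eqref{eq:set} holds with $Z=X_{\rm rep}$ if each $K(x,\cdot)$, $x\in\X$, is within $\varepsilon$ on $\Y$ of some $u^TK(X_{\rm rep},\cdot)$ with $\|u\|_1\leqslant A$.

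Put $t=\log(1/\varepsilon)$. A family $Z_t$, with $t\to\infty$ possibly along a sequence, is \emph{stable} if $Z_t$ is an $(e^{-t},e^{o(t)})$-set. We ask (a) how many points a stable family must have in a given region, and (b) whether one family can attain these minima in all regions together.

Below, $C$ and $c$ are positive constants independent of $t$, and estimates are meant for large $t$. Our spaces have dimension or codimension $O(t^2)$, so the factors lost by using Auerbach bases are $e^{o(t)}$. We use four standard facts. The abbreviation psh means plurisubharmonic.

\begin{enumerate}
\item[(F1)] If $x$ has distance $d$ from the support of $\mu$, then $K\mu(x+v)$ is holomorphic and bounded by $2\|\mu\|/d$ for $v\in\C^3$, $|v|\leqslant d/4$.
\item[(F2)] Let $f$ be harmonic off a compact set and vanish at infinity. Let $\theta$ be smooth, zero near that set and one near infinity. Then $\theta f=K\mu$ with $\mu=-\Delta(\theta f)/4\pi$. Moreover $\|\mu\|\leqslant C\sup|f|$, the supremum being over any fixed neighborhood of the support of $\nabla\theta$.
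\item[(F3)] \cite{BT} For a continuous psh function $u$ on $\C^2$, $M(u)=(\frac{\ii}{2\pi}\partial\bar\partial u)^2$ is a positive measure without atoms. It is weakly continuous under locally uniform convergence of $u$. If $u\in C^{1,1}$, it has density $\frac{2}{\pi^2}\det(\partial_j\bar\partial_k u)$. If $u$ is the largest psh minorant of a continuous function $w$, then $M(u)$ vanishes on $\{u<w\}$.
\item[(F4)] \cite[Theorem 4.4.2]{Hor} If $u$ is a continuous psh function on $\C^2$ and $G\in C_c^\infty$, then $\bar\partial R=\bar\partial G$ has a solution with
$\int|R|^2e^{-2u}(1+|z|^2)^{-2}\leqslant\int|\bar\partial G|^2e^{-2u}$.
\end{enumerate}

\begin{lemma}\label{lem:prop}
Given $\rho,a,\eta>0$, there is $\rho'>0$ with the following property. Let $x\in P$, and let $f$ be holomorphic on the complex ball of radius $\rho$ about $x$. If $|f|\leqslant e^{at}$ on this ball and $|f|\leqslant1$ on its intersection with $P$, then $|f|\leqslant e^{\eta t}$ on the concentric ball of radius $\rho'$. One $\rho'$ serves for all convex pairs near a given one.
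\end{lemma}

\begin{proof}
The set $P$ contains a small parallelepiped of fixed size and shape with a vertex at $x$. In its affine coordinates, $|f|\leqslant1$ on $[0,1]^3$ and $|f|\leqslant e^{at}$ on the unit polydisc. The two-constants theorem for the slit disc, applied in each variable, gives $\log|f(v)|\leqslant Cat\sum_j|v_j|^{1/2}$.
\end{proof}

\section{Main result}

\subsection{Potentials as entire functions}

The map
\[
\zeta(z)=\bigl(z_1^2-z_2^2,\ \ii(z_1^2+z_2^2),\ 2z_1z_2\bigr)
\]
identifies $\C^2/\{\pm1\}$ with the cone $\zeta\cdot\zeta=0$ in $\C^3$. For $z\neq0$ we write $\zeta=|\xi|\omega+\ii\xi$, where $\omega=\omega(z)$ is a real unit vector, $\xi\perp\omega$ and $|\xi|=|z|^2$. Even functions of $z$ are also regarded as functions of $\zeta$. For a convex body $B$ with $0\in\inte B$, a charge $\mu$ and a real function $w$, define
\[
\phi_B(z)=h_B(\re\zeta(z)),\qquad F_\mu(z)=\int e^{t\zeta(z)\cdot x}\,d\mu(x),\qquad \|F\|_w=\sup_{\C^2}|F|e^{-tw}.
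\]
The function $\phi_B$ is psh, and $\|F_\mu\|_{\phi_B}\leqslant\|\mu\|$ if $\mu$ is on $B$. The converse is a theorem of P\'olya--Ehrenpreis type \cite{Ehr}. We derive it from the plane wave formula used in the FMM \cite{GR},
\begin{equation}\label{eq:weyl}
\frac1{|y|}=\frac t{2\pi}\int_{\omega^\perp}e^{-t(|\xi|\omega+\ii\xi)\cdot y}\,\frac{d\xi}{|\xi|},\qquad y\cdot\omega>0.
\end{equation}

\begin{lemma}\label{lem:polya}
Let $F$ be even and entire with $\|F\|_{\phi_B}<\infty$. The integrals
\begin{equation}\label{eq:inv}
f(y)=\frac t{2\pi}\int_{\omega^\perp}F\,e^{-t\zeta\cdot y}\,\frac{d\xi}{|\xi|},\qquad y\cdot\omega>h_B(\omega),
\end{equation}
define one harmonic function off $B$. It equals $K\mu$ if $F=F_\mu$ with $\mu$ on $B$. Let $\delta>0$, and let $B'$ be a convex body with $B\subset\inte B'$. Then, with $C$ independent of $F$ and $t$,
\begin{gather}
\|F\|_{(1+\delta)\phi_{B'}}\leqslant C\|f\|_{\partial B'},\label{eq:p1}\\
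F=F_\mu\ \text{ for some $\mu$ on $(1+\delta)B$ with }\|\mu\|\leqslant C\|F\|_{\phi_B}.\label{eq:p2}
\end{gather}
\end{lemma}

\begin{proof}
Let $B$ lie in the ball of radius $R$ about $0$. Expand $F=\sum F_l$, where $F_l$ is a homogeneous polynomial of degree $l$ in $\zeta$. Cauchy's estimate gives $|F_l|\leqslant2^{-l}\|F\|_{\phi_B}e^{2tR|z|^2}$. For $y\cdot\omega>2R$ we may therefore integrate termwise. By \eqref{eq:weyl} the result is $\sum F_l(-\nabla/t)|y|^{-1}$, which does not involve $\omega$. By analytic continuation, the integrals agree on the intersection of any two of the half-spaces. The best choice of $\omega$ gives $|f(y)|\leqslant\|F\|_{\phi_B}/\dist(y,B)$. The statement about $F_\mu$ follows from \eqref{eq:weyl}.

By (F2) and the maximum principle, $f=K\mu$ outside $(1+\delta)B'$ for a charge $\mu$ on that body with $\|\mu\|\leqslant C\|f\|_{\partial B'}$. Fourier uniqueness in \eqref{eq:inv}, for each $\omega$, shows that $F=F_\mu$. This proves \eqref{eq:p1}. Taking $B'$ slightly larger than $B$ proves \eqref{eq:p2}.
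\end{proof}

\subsection{Counting concentrated entire functions}

A \emph{weight} is an even continuous function $w=w_\infty+o(|z|^2)$ on $\C^2$, where $w_\infty$ is continuous, positive away from $0$ and positively homogeneous of degree two. Weights are said to converge if $w/(1+|z|^2)$ converges uniformly. Smooth weights with bounded second derivatives are dense.

Let $\Pi w$ be the largest psh minorant of $w$, and let $\mathcal F_w$ be the Banach space of even entire functions with $\|F\|_w<\infty$. Since $\log|F|$ is psh,
\begin{equation}\label{eq:env}
|F|\leqslant\|F\|_w\,e^{t\Pi w}.
\end{equation}

Suppose that $w(z+v)+w(z-v)\leqslant2w(z)+C|v|^2$. Then $u=\Pi w$ satisfies the same inequality, because $\frac12(u(\cdot+v)+u(\cdot-v)-C|v|^2)$ is a psh minorant of $w$. Being also subharmonic, $u$ has bounded second derivatives. If $w$ is smooth, then $u$ and $w$ agree to second order at almost every point of $\{u=w\}$.

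If $w_j\to w$, then $(1-\delta_j)w-C\delta_j\leqslant w_j\leqslant(1+\delta_j)w+C\delta_j$ with $\delta_j\to0$. Hence $\Pi w_j\to\Pi w$ locally uniformly. It follows that $\Pi w$ is always continuous and that $M_w:=M(\Pi w)$ depends weakly continuously on $w$.

The next result is a version of Berman's Bergman kernel asymptotics \cite{Berman}. We need an exponential rate for weights that are merely continuous.

\begin{proposition}\label{prop:count}
Let $w$ be a weight and $\eta>0$. Consider the inequality
\begin{equation}\label{eq:small}
|F(z)|\leqslant\|F\|_w\,e^{t(w(z)-c)}.
\end{equation}
\begin{enumerate}
\item[(a)] Let $\Omega=-\Omega$ be bounded and open. For some $c>0$ and all large $t$, there is a subspace of $\mathcal F_w$ of dimension at least $(M_w(\Omega)-\eta)t^2$ on which \eqref{eq:small} holds for all $z\notin\Omega$.
\item[(b)] Let $L=-L$ be compact. For some $c>0$ and all large $t$, there is a closed subspace of codimension at most $(M_w(L)+\eta)t^2$ on which \eqref{eq:small} holds for all $z\in L$.
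\end{enumerate}
\end{proposition}

\begin{proof}
In both parts we build the decay into the weight before smoothing it.

(a) Choose a symmetric open set $\Omega'\Subset\Omega$ with $M_w(\Omega')>M_w(\Omega)-\eta/2$. Let $0\leqslant\chi\leqslant1$ be even and continuous, zero on $\Omega'$ and one off $\Omega$. Take $s>0$ small, then $\delta\ll s$, and then a smooth weight $\tilde w$ with bounded second derivatives such that
\[
\delta(1+|z|^2)\leqslant w-s\chi-\tilde w\leqslant2\delta(1+|z|^2).
\]
By continuity, $u=\Pi\tilde w$ still satisfies $M(u)(\Omega')>M_w(\Omega)-\eta/2$.

At $M(u)$-almost every $z_0$, both $u$ and $\tilde w$ have the expansion
\[
\re q(z)+H(z-z_0)+o(|z-z_0|^2),
\]
with $q$ a holomorphic polynomial and $H$ a positive definite Hermitian form. Fix $\theta<1$ close to $1$, and let $E=\{H(z-z_0)\leqslant r^2\}$. Let $p$ be a polynomial of degree at most $2t\theta^2r^2$, normalized so that $|p|e^{-tH}$ has maximum $1$ on $\{H\leqslant\theta^2r^2\}$. The maximum principle on complex lines through $z_0$ gives
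\[
|p|e^{-tH}\leqslant\exp\bigl(-t\theta^2r^2(\alpha-1-\log\alpha)\bigr)\quad\text{where }\alpha=H/(\theta^2r^2)\geqslant1.
\]
On the shell $\theta r^2\leqslant H\leqslant r^2$ this is at most $e^{-btr^2}$, with $b=b(\theta)>0$. For all small $r$ we have $M(u)(E)\leqslant r^4/\theta$, and on $E$ we have $|u-\re q-H|\leqslant br^2/4$ and $\tilde w-u\leqslant\delta$.

By Vitali's covering theorem, finitely many disjoint pairs $\pm E\subset\Omega'$ of such ellipsoids cover all but $\eta/4$ of the measure of $\Omega'$. On each $E$, multiply $pe^{tq}$ by a fixed cutoff that equals one for $H\leqslant\theta r^2$, and extend the result evenly. The sums $G$ of these functions form a space of dimension at least $2\theta^4t^2\sum r^4$, with one term for each pair. This is at least $(M_w(\Omega)-\eta)t^2$ if $\theta$ is close enough to $1$. On this space $\|\bar\partial G\|_u\leqslant e^{-c_1t}\|G\|_u$ for some $c_1>0$.

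Let $R$ be the solution of least norm in (F4), applied with $tu$. It is even and depends linearly on $G$. On the ball of radius $\rho=1/(t(1+|z|))$ about $z$, the function $tu$ varies by $O(1)$. The local estimate $|R(z)|\leqslant C(\rho^{-2}\|R\|_{L^2}+\rho\sup|\bar\partial R|)$ on that ball gives
\[
|R|\leqslant Ct^2(1+|z|)^4e^{-c_1t}\|G\|_u\,e^{tu}.
\]
Thus $G\mapsto F=G-R$ is injective, $F$ is entire, and
\[
|F|\leqslant C(1+|z|)^4e^{t\tilde w+\delta t}\sup_{\Omega'}|F|e^{-t\tilde w}.
\]
Hence $F\in\mathcal F_w$, and off $\Omega$ we get $|F|\leqslant\|F\|_we^{t(w-s+C\delta)}$ with $C$ depending only on $\Omega$. This proves (a).

(b) Choose a symmetric compact neighborhood $L'$ of $L$ with $M_w(L')<M_w(L)+\eta/2$. Now let $\chi$ be one on $L$ and zero off $L'$, and choose
\[
\delta(1+|z|^2)\leqslant\tilde w-(w-s\chi)\leqslant2\delta(1+|z|^2).
\]
For small $s$ and $\delta\ll s$, the envelope $u=\Pi\tilde w$ satisfies $M(u)(L')<M_w(L)+\eta/2$. The space $\mathcal F_w$ embeds continuously in the Hilbert space of even entire functions with norm $\|F\|_2^2=\int|F|^2e^{-2t\tilde w}$. Put
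\[
b_t(z)=\sup_{\|F\|_2=1}|F(z)|^2e^{-2t\tilde w(z)}.
\]

Expand $\tilde w$ at $z$ as in (a), and apply the sub-mean inequality to $|Fe^{-tq}|^2$ on the balls of radius $\rho/\sqrt t$ about $\pm z$. With $\rho=1$ this gives $b_t\leqslant Ct^2$ everywhere. Then \eqref{eq:env} shows that $t^{-2}b_t\to0$ on $\{u<\tilde w\}$. At a point $z\neq0$ of $\{u=\tilde w\}$ we have $H\geqslant0$. Letting $t\to\infty$ and then $\rho\to\infty$ gives
\[
\limsup t^{-2}b_t(z)\leqslant\Bigl(2\int_{\C^2}e^{-2H}\Bigr)^{-1}=\frac2{\pi^2}\det H.
\]
By Fatou's lemma, the quadratic form $\int_{L'}|F|^2e^{-2t\tilde w}$ has trace $\int_{L'}b_t\leqslant(M(u)(L')+o(1))t^2$. So for $\theta<1$ close to $1$, the form is at most $\theta\|F\|_2^2$ on a closed subspace of the required codimension. On that subspace
\[
(1-\theta)\|F\|_2^2\leqslant\int_{\C^2\setminus L'}|F|^2e^{-2t\tilde w}\leqslant C\|F\|_w^2 .
\]
Therefore $|F|\leqslant Ct\|F\|_we^{t\tilde w}\leqslant\|F\|_we^{t(w-s/2)}$ on $L$.
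\end{proof}

\subsection{The obstacle problem}

Put $\phi=\phi_\X$ and $\psi=\phi_\D$, so that $\psi-\phi\geqslant g|z|^2$. By Lemma~\ref{lem:polya}, the charges of size $e^t$ on $\X$ whose potentials have size $1$ on $\Y$ correspond to the weight $\min(\psi,\phi+1)$. Define
\begin{equation}\label{eq:u}
u=\Pi\min(\psi,\phi+1),\qquad S=\{u=\psi\},\qquad T=\{u=\phi+1\},
\end{equation}
and
\[
\sigma_\Y=1_SM(u),\qquad\sigma_\X=M(\phi)-1_TM(u),\qquad\kappa=\sigma_\Y(\C^2).
\]
We call the constant $1$ in \eqref{eq:u} the \emph{level}. Replacing it by $\gamma>0$ replaces $u$ by $\gamma u(z/\sqrt\gamma)$ and $\kappa$ by $\gamma^2\kappa$.

\begin{lemma}\label{lem:sigma}
The set $S$ is compact and disjoint from $T$. The measures $1_SM(u)$ and $1_TM(u)$, and the number $\kappa$, depend continuously on the pair and on the level. The measure $\sigma_\X$ is positive and has mass $\kappa$. For a smooth pair, $\sigma_\Y=1_SM(\psi)$ and $\sigma_\X=1_{\C^2\setminus T}M(\phi)$.
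\end{lemma}

\begin{proof}
On $S$ we have $g|z|^2\leqslant1$. Suppose that $z_0\in S\cap T$. For $\lambda=\alpha+\ii\beta$ with $|\lambda|\leqslant\frac12$, the function
\[
v(\lambda)=u(\sqrt{1+\lambda}\,z_0)-u(z_0)-\bigl(\phi(z_0)+\tfrac12\bigr)\alpha
\]
is subharmonic and vanishes at $0$. The bounds $u\leqslant\psi$ and $u\leqslant\phi+1$ give $v\leqslant-|\alpha|/2+C|\beta|$. On the upper half-disc, the maximum principle therefore bounds $v$ by the harmonic function
\[
\alpha\Bigl(\frac{\arg\lambda}\pi-\frac12\Bigr)+\beta\Bigl(C+\frac{\log|2\lambda|}\pi\Bigr).
\]
This is negative for small $\lambda\neq0$. The lower half-disc is treated in the same way, and the sub-mean inequality at $0$ is contradicted.

Choose a compactly supported continuous function $\theta$ that equals one near $S$ and zero near $T$. For all nearby pairs and levels, $1_SM(u)=\theta M(u)$ and $1_TM(u)=(1-\theta)M(u)$. Continuity now follows from (F3).

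Let the pair be smooth. Then $\phi$ and $\psi$ have bounded second derivatives, so $u\in C^{1,1}$ and the last two formulas follow. Let $\chi$ increase smoothly from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. Since $\phi-a|z|^2$ is psh, $\phi+\chi(|z|/R)$ is a psh minorant of the obstacle for large $R$. Hence $u=\phi+1$ outside a ball.

The Lipschitz maps $z\mapsto(z,\partial u)$ and $z\mapsto(z,\partial\phi)$ thus agree outside that ball. For a holomorphic polynomial $q$, pull back the closed form $q(z,p)\,dz_1\wedge dz_2\wedge dp_1\wedge dp_2$ by each map. By Stokes' theorem the two integrals over the ball are equal. The contributions of $T$ cancel, leaving
\[
\int q(z,\partial\psi)\,d\sigma_\Y=\int q(z,\partial\phi)\,d\sigma_\X .
\]
With $q=1$ we get $\sigma_\X(\C^2)=\kappa$. With $q=z\cdot p$, Euler's identity gives $\int\phi\,d\sigma_\X=\int\psi\,d\sigma_\Y$. The second identity makes the measures $\sigma_\X$ tight along any convergent sequence of smooth pairs. Positivity and the value of the mass therefore pass to the limit.
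\end{proof}

From now on, $B$ denotes the body with $\partial B=\partial P$. Thus $B=\D$ if $P=\Y$, and $B=\X$ if $P=\X$. For a smooth pair, let $\nu_P$ be the image of $\sigma_P$ under $z\mapsto x(z)=\nabla h_B(\omega(z))$. This is the point of $\partial B$ with outer normal $\omega(z)$.

Since $\partial\phi_B=\frac12x\cdot d\zeta$, we have $\ii\partial\bar\partial\phi_B=\frac12\sum dx_j\wedge d\xi_j$. The two-to-one map $z\mapsto(x,\xi)$ therefore sends $M(\phi_B)$ to $(2\pi)^{-2}$ times the product of surface area and $d\xi$. So at the boundary point with normal $\omega$, the densities of $\nu_\Y$ and $\nu_\X$ are, respectively,
\begin{equation}\label{eq:density}
\begin{gathered}
(2\pi)^{-2}\area\{\xi\perp\omega:\ u=\psi\text{ at }|\xi|\omega+\ii\xi\},\\
(2\pi)^{-2}\area\{\xi\perp\omega:\ u<\phi+1\text{ at }|\xi|\omega+\ii\xi\}.
\end{gathered}
\end{equation}

\subsection{A small stable family}

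Let $V_n>0$ be the maximum of $|\det K(X,Y)|$ over $n$-point sets $X\subset\X$ and $Y\subset\Y$, and let $(X_n,Y_n)$ attain it. We use the maximal volume argument of \cite{GT}.

\begin{proposition}\label{prop:vol}
Both $X_n$ and $Y_n$ are $(\varepsilon_n,n)$-sets, where $\varepsilon_n=V_{n+1}/V_n$. If $\eta>0$, $t$ is large and $n=\lceil(\kappa+\eta)t^2\rceil$, then $\varepsilon_n\leqslant e^{-t}$. Moreover $\kappa>0$.
\end{proposition}

\begin{proof}
By the Schur complement formula, $K(x,Y_n)K(X_n,Y_n)^{-1}K(X_n,y)$ is within $\varepsilon_n$ of $K(x,y)$. By Cramer's rule, the entries of $K(x,Y_n)K(X_n,Y_n)^{-1}$ and of $K(X_n,Y_n)^{-1}K(X_n,y)$ are at most $1$ in modulus. Integrating against a charge proves the first claim.

Take a level $\gamma>1$ with $\gamma^2\kappa<\kappa+\eta$. Apply Proposition~\ref{prop:count}(b) to $w=\min(\psi,\phi+\gamma)$ and $L=\{\Pi w=\psi\}$. Together with \eqref{eq:env}, this gives a subspace of codimension at most $n$ whose nonzero elements satisfy $\|F\|_\psi<\|F\|_w$. Since $\|F\|_w=\max(\|F\|_\psi,e^{-\gamma t}\|F\|_\phi)$, they satisfy $\|F\|_w=e^{-\gamma t}\|F\|_\phi$.

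Some nonzero charge $\mu$ on $X_{n+1}$ has $F_\mu$ in this subspace. Then \eqref{eq:inv} gives $\|K\mu\|_\Y\leqslant Cte^{-\gamma t}\|\mu\|$. The entries of $K(X_{n+1},Y_{n+1})^{-1}$ are at most $1/\varepsilon_n$ in modulus, so $\varepsilon_n\|\mu\|\leqslant(n+1)^2\|K\mu\|_\Y$. Hence $\varepsilon_n\leqslant e^{-t}$.

Finally, restrict $K$ to concentric spheres of radii $r_1$ in $\X$ and $r_2$ in $\Y$. Its singular values are proportional to $(r_1/r_2)^l/(2l+1)$, with multiplicity $2l+1$. The rank-$n$ approximation above therefore forces $\kappa\geqslant\log^{-2}(r_2/r_1)$.
\end{proof}

\subsection{Localization in frequency}

Let $\Omega_1,\dots,\Omega_J\subset\C^2$ be bounded symmetric open sets whose closures are disjoint and omit $0$, and let $r>0$. A point $x\in P$ is \emph{active} for $\Omega_j$ if
\[
\dist(x,\partial B)\leqslant r\quad\text{and}\quad|x\cdot\omega(z)-h_B(\omega(z))|\leqslant r\ \text{ for some }z\in\overline\Omega_j .
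\]
The sign $\pm$ means $+$ if $P=\X$ and $-$ if $P=\Y$.

\begin{proposition}\label{prop:freq}
Let $\eta>0$. There are $c>0$, a compact set $Q'\subset\inte Q$ and, for large $t$, spaces $E_j$ of functions on $P$ with $\dim E_j\geqslant(\sigma_P(\Omega_j)-\eta)t^2$ and the following properties. If $f_j\in E_j$ and $\|\sum f_j\|_P\leqslant1$, then for $x\in P$ and $v\in\C^3$ with $|v|\leqslant c$:
\begin{enumerate}
\item[(i)] $f_j=K\mu_j$ for a charge $\mu_j$ on $Q'$ with $\|\mu_j\|\leqslant e^{(1-c)t}$;
\item[(ii)] $|f_j(x+v)|\leqslant e^{o(t)}\max_{\overline\Omega_j}\exp(\pm t\re(\zeta\cdot v))$;
\item[(iii)] $|f_j(x+v)|\leqslant e^{-ct}$ if $x$ is not active for $\Omega_j$.
\end{enumerate}
In particular, the sum of the $E_j$ is direct.
\end{proposition}

\begin{proof}
Since $\eta$ is arbitrary, we may lose a fixed multiple of it.

\emph{The case $P=\Y$.} For small $\delta>0$, put
\[
w=\min\bigl(\psi,(1-2\delta)\phi+1-\delta\bigr),\qquad\Omega_j'=\Omega_j\cap\{\psi<(1-2\delta)\phi+1-\delta\}.
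\]
Lemma~\ref{lem:sigma} gives $M_w(\Omega_j')\geqslant\sigma_\Y(\Omega_j)-\eta$. Apply Proposition~\ref{prop:count}(a) to each $\Omega_j'$, with a common rate $c_1$, and let $E_j$ consist of the corresponding potentials \eqref{eq:inv}. Let $F_j$ correspond to $f_j$. The sets $\Omega'_j$ are disjoint and $w=\psi$ on them, so
\[
\max_j\|F_j\|_w\leqslant2\sup_{\bigcup\Omega_j'}\Bigl|\sum F_j\Bigr|e^{-t\psi}\leqslant e^{o(t)}.
\]
The last step uses \eqref{eq:p1} with $B'=\D$ and an arbitrarily small enlargement. Now \eqref{eq:p2} gives (i) with $Q'=(1-\delta)\X$.

For $x\in\Y$, choose $\omega$ with $x\cdot\omega-h_\D(\omega)=d:=\dist(x,\Gamma)$. Then
\[
|f_j(x+v)|\leqslant\frac t{2\pi}\int_{\omega^\perp}|F_j|e^{-t\psi}\,e^{-td|\xi|-t\re(\zeta\cdot v)}\,\frac{d\xi}{|\xi|}.
\]
Since $w-\psi\leqslant\min(0,1-g|\xi|)$, the part with $z\notin\Omega_j$ is at most $e^{-c_1t/2}$ for small $|v|$. The part with $z\in\Omega_j$ obeys the bound in (ii) with an extra factor $\exp(-td\min_{\overline\Omega_j}|z|^2)$. If $x$ is not active, this part is empty or $d>r$. Thus (ii) and (iii) hold for small $c$.

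\emph{The case $P=\X$.} Here we argue by duality. Shrink the $\Omega_j$ slightly so that $M(u)(\partial\Omega_j)=0$. For a finitely supported measure $m$ on $\C^2$, put
\[
\hat m(x)=\int e^{t\zeta\cdot x}\,dm,\qquad[m]=\int e^{t\phi}\,d|m|.
\]
Note that $\int F_\mu\,dm=\int\hat m\,d\mu$.

We first find sets of at least $(M(\phi)(\Omega_j)-\eta)t^2$ nodes in $\overline\Omega_j$ such that
\begin{equation}\label{eq:nodes}
[m]\leqslant e^{o(t)}\|\hat m\|_\X
\end{equation}
for every $m$ on their union. Apply Proposition~\ref{prop:count}(a) to the psh weight $\phi'=(1-\delta')\phi$ and to $\Omega_j$. For the resulting space, choose nodes $z_b\in\overline\Omega_j$ that maximize the interpolation determinant weighted by $e^{-t\phi'}$. The cardinal functions $L_b$, normalized by $L_b(z_b)=e^{t\phi'(z_b)}$, have $\|L_b\|_{\phi'}=1$. The quantity $|L_b|e^{-t\phi'}$ is exponentially small off $\Omega_j$. Take the node at which $|m(\{z_b\})|e^{t\phi'(z_b)}$ is largest. This value is at most $2|\int L_b\,dm|$, which is at most $C\|\hat m\|_\X$ by \eqref{eq:p2}. Hence $[m]\leqslant e^{C\delta't}\|\hat m\|_\X$ for large $t$, with the constant in the exponent independent of $\delta'$. Letting $\delta'\to0$ slowly with $t$ gives \eqref{eq:nodes}.

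Next put $w=\min((1+2\delta)\psi,\phi+1-\delta)$ and $T'=\{\Pi w=\phi+1-\delta\}$. For small $\delta$, Lemma~\ref{lem:sigma} gives $M_w(\overline\Omega_j\cap T')<M(u)(\Omega_j\cap T)+\eta$. Use Proposition~\ref{prop:count}(b) on a small neighborhood of $\overline\Omega_j\cap T'$, and use \eqref{eq:env} on the rest of $\overline\Omega_j$. We obtain $c_1>0$ and a closed subspace of $\mathcal F_w$, of codimension at most $(M(u)(\Omega_j\cap T)+2\eta)t^2$, whose elements satisfy
\[
|F|\leqslant\|F\|_w\,e^{t(\phi+1-\delta-c_1)}\quad\text{on }\overline\Omega_j .
\]
By Auerbach's lemma there is a projection onto this subspace of norm $O(t^2)$. Let $\mathcal M_j$ consist of the measures on the nodes in $\overline\Omega_j$ that annihilate the kernel of the projection. Then $\dim\mathcal M_j\geqslant(\sigma_\X(\Omega_j)-3\eta)t^2$, and
\[
\Bigl|\int F\,dm\Bigr|\leqslant[m]\,e^{t(1-\delta-c_1/2)}\|F\|_w\qquad(m\in\mathcal M_j,\ F\in\mathcal F_w).
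\]

Take $F=F_\mu$ with $\mu$ on $\X$, and put $Q'=(1+\delta)\Gamma$. By \eqref{eq:p1},
\[
\Bigl|\int\hat m\,d\mu\Bigr|\leqslant[m]\bigl(e^{(1-\delta)t}\|K\mu\|_{Q'}+e^{-c_1t/2}\|\mu\|\bigr).
\]
The Hahn--Banach theorem in $C(\X)$ now yields a charge $\lambda$ on $Q'$ with
\[
\|\lambda\|\leqslant e^{(1-\delta)t}[m],\qquad\|\hat m-K\lambda\|_\X\leqslant e^{-c_1t/2}[m].
\]
Choosing $\lambda$ on an Auerbach basis makes it linear in $m$, at the cost of a factor $O(t^2)$. Let $E_j$ consist of these potentials $K\lambda$.

If $f_j$ corresponds to $m_j$, then \eqref{eq:nodes} gives $\sum[m_j]\leqslant e^{o(t)}\|\sum f_j\|_\X$. This proves (i) and the bound on $\dim E_j$. By (F1) and Lemma~\ref{lem:prop}, $f_j-\hat m_j$ remains exponentially small on a fixed complex neighborhood of $\X$. Finally,
\[
|\hat m_j(x+v)|\leqslant[m_j]\max_{\overline\Omega_j}\exp\Bigl(t\re(\zeta\cdot v)-t|z|^2\bigl(h_\X(\omega)-x\cdot\omega\bigr)\Bigr).
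\]
Since $h_\X(\omega)-x\cdot\omega\geqslant\dist(x,\partial\X)$, this gives (ii) and (iii).
\end{proof}

\subsection{Localization in space}

Spaces $E=E(t)$ of functions on $P$ are \emph{localized} in an open set $O$ if the following holds for some $c>0$, some compact $Q'\subset\inte Q$ and all large $t$. Each $f\in E$ equals $K\mu$ for a charge $\mu$ on $Q'$, and
\[
\|\mu\|\leqslant e^{(1-c)t}\|f\|_P,\qquad\|f\|_{P\setminus O}\leqslant e^{-ct}\|f\|_P .
\]
Every stable family then satisfies
\begin{equation}\label{eq:landau}
|Z_t\cap O|\geqslant\dim E\qquad\text{for large }t.
\end{equation}
Otherwise some nonzero $f\in E$ vanishes on $Z_t\cap O$, and \eqref{eq:set} gives the contradiction $\|f\|_P\leqslant e^{-ct+o(t)}\|f\|_P$.

\begin{proposition}\label{prop:split}
For any convex pair, let $O_1$ and $O_2$ be open sets that cover $\R^3$, and let $\eta>0$. There are spaces localized in $O_1$ and in $O_2$ whose dimensions add up to at least $(\kappa-\eta)t^2$.
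\end{proposition}

\begin{proof}
The compact sets $L_\ell=(2\D)\setminus O_\ell$, $\ell=1,2$, are disjoint. By the Weierstrass theorem there are a nonconstant polynomial $q$ and $d>0$ such that $|q|\leqslant\frac1{20}$ within complex distance $d$ of $L_1$, and $|1-q|\leqslant\frac1{20}$ within complex distance $d$ of $L_2$. With $N=\lfloor st\rfloor$, put
\[
p_1=\sum_{b>N}\binom{2N+1}{b}q^b(1-q)^{2N+1-b},\qquad p_2=1-p_1 .
\]
These polynomials have degree at most $n=3N\deg q$. They satisfy $|p_\ell|\leqslant e^{-N}$ within distance $d$ of $L_\ell$, and $|p_\ell|\leqslant e^{CN}$ on bounded sets.

We choose $r$ first, depending only on $q$, $d$ and the pair, and we choose $s$ last. Take sets $\Omega_j$ that carry all but $\eta/2$ of $\sigma_P$ and satisfy
\[
|\zeta-k_j(\omega_j+\ii\tau_j)|\leqslant rk_j\quad\text{on }\overline\Omega_j ,
\]
with $k_j>0$ and $\omega_j,\tau_j$ orthonormal. Proposition~\ref{prop:freq} gives $c$, $Q'$ and a space $E=\bigoplus E_j$ of dimension at least $(\kappa-\eta)t^2$.

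Fix $j$ and drop it from $k_j,\omega_j,\tau_j$. Put $x_0=h_B(\omega)\omega$ and $\tau'=\tau\times\omega$, and define
\[
\A_1=\frac{\pm1}{\ii tk}\,(x-x_0)\cdot\nabla,\qquad\A_2=\frac{\pm1}{\ii tk}\,(\omega\times x)\cdot\nabla .
\]
These operators are multiples of the generators of dilation about $x_0$ and of rotation about the axis $\R\omega$. They commute, and they preserve harmonicity and decay at infinity. Restrict $p_\ell$ to the supporting plane by setting $\tilde p_\ell(\upsilon)=p_\ell(x_0+\upsilon_1\tau+\upsilon_2\tau')$, and put
\[
T_\ell f_j=\tilde p_\ell(\A_1,\A_2)f_j .
\]
Summing over $j$ defines linear maps on $E$ with $T_1+T_2=I$.

To estimate them, fix $x$ and put $x'=(\tau\cdot x,\tau'\cdot x)$. Let $R_\alpha$ be rotation through the complex angle $\alpha$ about $\omega$. For $\lambda\in\C^2$ define
\[
\Phi_\lambda x=x_0+e^{\mp\ii\lambda_1}R_{\mp\ii\lambda_2}(x-x_0),\qquad G(\lambda)=e^{-tk\lambda\cdot x'}f_j(\Phi_\lambda x).
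\]
With $x'$ held constant, $\partial^\alpha G(0)=(tk)^{|\alpha|}(\A-x')^\alpha f_j(x)$. Expand $\tilde p_\ell$ about $x'$, and use Cauchy's estimates for both $\tilde p_\ell$ and $G$. Since $\alpha!\leqslant n^{|\alpha|}$, we obtain, with $\rho=n/(tk\sqrt r)$,
\begin{equation}\label{eq:calc}
|T_\ell f_j(x)|\leqslant(n+1)^2\max_{\|\lambda\|_\infty\leqslant\rho}|G(\lambda)|\ \max_{\|\upsilon-x'\|_\infty\leqslant\sqrt r}|\tilde p_\ell(\upsilon)| .
\end{equation}
The radius $\rho$ can be made as small as we wish by the choice of $s$. We apply \eqref{eq:calc} three times, for $\|\sum f_j\|_P\leqslant1$.

First let $x\in P\setminus O_\ell$ be active for $\Omega_j$. Then $x\in L_\ell$ and $|\omega\cdot(x-x_0)|\leqslant Cr$. For $v=\Phi_\lambda x-x$, $\|\lambda\|_\infty\leqslant\rho\leqslant r$ and $z\in\overline\Omega_j$, a first order expansion gives
\[
\pm\zeta\cdot v=k\lambda\cdot x'+O(kr\rho).
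\]
By (ii), $|G|\leqslant e^{C\sqrt r\,n+o(t)}$. The points at which $p_\ell$ is evaluated in \eqref{eq:calc} are within $C\sqrt r$ of $x$. These constants depend only on the pair. So for small $r$,
\[
|T_\ell f_j(x)|\leqslant e^{-N+C\sqrt r\,n+o(t)}\leqslant e^{-N/2}.
\]

Next let $x\in P\cap2\D$ be inactive. By (iii), $|T_\ell f_j(x)|\leqslant e^{-ct+Cn/\sqrt r}\leqslant e^{-ct/2}$ for small $s$. If $P=\Y$, all points of $\partial(2\D)$ are inactive, and the maximum principle extends this bound to the exterior of $2\D$.

Lastly, let $x$ range over a fixed compact set disjoint from $Q'$. By (i) and (F1), $|T_\ell f_j(x)|\leqslant e^{(1-c)t+Cn/\sqrt r}$. By (F2), for small $s$ the function $T_\ell f_j$ is on $P$ the potential of a charge of norm at most $e^{(1-c/2)t}$, supported in a fixed compact subset of $\inte Q$.

Thus $T_\ell f$ satisfies both localization inequalities for $O_\ell$, but with $\|f\|_P$ on their right sides. Put on $E+T_1E$ a Euclidean norm that is within a factor $e^{o(t)}$ of $\|\cdot\|_P$. Let $E^1\subset E$ be spanned by the right singular vectors of $T_1$ with singular value at least $\frac12$, and let $E^2$ be its orthogonal complement in $E$. Since $T_2=I-T_1$, we have $\|f\|_P\leqslant e^{o(t)}\|T_\ell f\|_P$ on $E^\ell$. The spaces $T_1E^1$ and $T_2E^2$ have the required properties.
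\end{proof}

\subsection{The distribution theorem}

Propositions~\ref{prop:vol}--\ref{prop:split} now answer both questions of Section 2.

\begin{theorem}[Optimal distribution of proxy and representative points]\label{thm}
For every convex pair there are unique positive measures $\nu_\Y$ on $\Gamma$ and $\nu_\X$ on $\partial\X$, both of mass $\kappa$, such that the following hold for $P=\Y$ and for $P=\X$.
\begin{enumerate}
\item[(a)] Every stable family $Z_t\subset P$ satisfies
\[
\liminf_{t\to\infty}\frac{|Z_t\cap O|}{t^2}\geqslant\nu_P(O)\qquad\text{for every open }O\subset\R^3 .
\]
\item[(b)] There are stable families with $|Z_t|=(\kappa+o(1))t^2$. For every such family,
\[
\frac1{t^2}\sum_{x\in Z_t}\delta_x\longrightarrow\nu_P\qquad\text{weakly.}
\]
\end{enumerate}
The measures depend weakly continuously on the pair. For smooth pairs they have the densities \eqref{eq:density}.
\end{theorem}

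\begin{proof}
Proposition~\ref{prop:vol}, with $\eta\to0$ slowly, gives stable families of size $(\kappa+o(1))t^2$ defined for all large $t$. If (a) holds for a measure of mass $\kappa$, the portmanteau theorem gives (b) for that measure. In particular, there is at most one such measure. It remains to prove (a) and continuity.

Let the pair be smooth. Choose a bounded symmetric open set $\Omega$ with closure in $\{z\neq0:x(z)\in O\}$ and with $\sigma_P(\Omega)>\nu_P(O)-\eta$. A supporting plane meets $B$ only at $x(z)$. So by compactness, all points active for $\Omega$ lie in $O$ when $r$ is small. The space in Proposition~\ref{prop:freq}, with $J=1$, is then localized in $O$, and \eqref{eq:landau} gives (a).

For a general pair, take smooth pairs converging to it, with sets $P_j,Q_j$, measures $\nu_j$ and masses $\kappa_j\to\kappa$. Pass to a subsequence with $\nu_j\to\nu$. Then $\nu$ lies on $\partial B$ and has mass $\kappa$. Choose compact sets $L'\subset\inte L\subset L\subset O$ with $\nu(\inte L')>\nu(O)-\eta$. Proposition~\ref{prop:split} gives spaces $E$ localized in $O$ and $E'$ localized in $\R^3\setminus L$, with
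\[
\dim E+\dim E'\geqslant(\kappa-\eta)t^2 .
\]

We claim that for each large $j$, the spaces $E'$ are localized in $\R^3\setminus L'$ for the $j$th pair. Let $c$ and $Q'$ be their localization data. For large $j$ we have $Q'\subset\inte Q_j$. Let $f\in E'$ with $\|f\|_P=1$. By (F1), $|f|\leqslant e^t$ on a fixed complex neighborhood of $P$. Since $\|f\|_{P\cap L}\leqslant e^{-ct}$, Lemma~\ref{lem:prop} gives $\|f\|_{P_j\cap L'}\leqslant e^{-ct/2}$. The same lemma, applied to $P_j$, gives $\|f\|_{P_j}\geqslant e^{-ct/4}$, since otherwise $\|f\|_P<1$. The threshold for $j$ does not depend on $t$, so the claim follows.

Apply \eqref{eq:landau} to $E'$ and to a family as in (b) for the $j$th pair. This gives $\limsup t^{-2}\dim E'\leqslant\kappa_j-\nu_j(\inte L')$. Letting $j\to\infty$,
\[
\limsup t^{-2}\dim E'\leqslant\kappa-\nu(O)+\eta .
\]
Hence $\liminf t^{-2}\dim E\geqslant\nu(O)-2\eta$. Now \eqref{eq:landau} for the original pair proves (a) with $\nu_P=\nu$.

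By uniqueness, every sequence of smooth approximations has this same limit. Continuity follows by a diagonal argument.
\end{proof}

\section{Selection of $Y_p$}

The theorem does not require $Y_p$ to lie on $\Gamma$. It shows that a stable selection gains nothing to leading order from points farther out in $\Y$. Likewise, all but a vanishing fraction of an asymptotically minimal stable $X_{\rm rep}$ must approach $\partial\X$. The theorem also identifies the output of any nearly optimal selection algorithm, without reference to how the algorithm works.

\begin{corollary}\label{cor}
For every convex pair, the maximal volume points satisfy
\[
\frac1n\sum_{x\in X_n}\delta_x\to\frac{\nu_\X}\kappa,\qquad\frac1n\sum_{y\in Y_n}\delta_y\to\frac{\nu_\Y}\kappa .
\]
The same limits hold for any $n$-point $(\varepsilon,A)$-sets such that $A=e^{o(\sqrt n)}$ and $\varepsilon$ is at most $e^{o(\sqrt n)}$ times the best uniform rank-$n$ approximation error of $K$ on $\X\times\Y$.
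\end{corollary}

\begin{proof}
The best error is at most $\varepsilon_n$. By Proposition~\ref{prop:vol}, these sets form stable families along a sequence $t_n=(1-o(1))\sqrt{n/\kappa}$. Apply Theorem~\ref{thm}(b).
\end{proof}

On a box, optimal proxy points thin out toward the edges. This is the opposite of the clustering of Chebyshev grids.

\begin{proposition}\label{prop:edge}
For a convex pair in which $\D$ is a polyhedron, $\nu_\Y$ has a bounded density with respect to surface area. The essential supremum of this density over the points within distance $d$ of an edge tends to zero as $d\to0$.
\end{proposition}

\begin{proof}
Fix an edge, and let $\omega$ be the unit vector bisecting the normals of its two faces. We first show that
\begin{equation}\label{eq:strict}
u<\psi\quad\text{at }\zeta=|\xi|\omega+\ii\xi\quad\text{for all nonzero }\xi\perp\omega .
\end{equation}
Take $\omega$ as the first coordinate direction and the edge as the third. Rotation about the third axis through the angle $\ii\beta$ gives
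\[
\re R_{\ii\beta}\zeta=(|\xi|\cosh\beta+\xi_2\sinh\beta)\,\omega .
\]
The coefficient is positive and unbounded. Thus $\re R_\lambda\zeta$ stays in the normal cone of the edge for $\lambda$ in a strip $|\re\lambda|<\alpha_0$. On this strip $\psi(R_\lambda\zeta)$ is harmonic, so $(u-\psi)(R_\lambda\zeta)$ is subharmonic and nonpositive. It is not identically zero, because $S$ is bounded. The maximum principle gives \eqref{eq:strict}.

Let $f=K\mu$ with $\mu$ on $\X$, $\|f\|_\Y=1$ and $\|\mu\|\leqslant e^t$. By \eqref{eq:p1} and \eqref{eq:env}, $|F_\mu|\leqslant e^{tu+o(t)}$. Fix $b>0$. By \eqref{eq:strict} and the bound $u\leqslant\phi+1$, we have $u-\psi\leqslant-c|\xi|$ in direction $\omega$ for $|\xi|\geqslant b$. Splitting \eqref{eq:inv} at $|\xi|=b$ yields $\rho=\rho(b)>0$ such that $|f|\leqslant e^{2b\rho t}$ within complex distance $\rho$ of every edge.

The plane of each face lies in $\Y$, so $|f|\leqslant1$ on it. Apply the two-constants theorem on complexified lines in that plane, followed by Cauchy's estimate. This bounds the tangential gradient of $f$ by $Cbt$ within distance $\rho/2$ of an edge, with $C$ independent of $b$. The same argument, starting from (F1), bounds it by $Ct$ on all of $\Gamma$.

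On each face, place a grid with spacing a small multiple of $1/(bt)$ within distance $\rho/4$ of the edges, and a small multiple of $1/t$ elsewhere. Every such $f$ has modulus at least $\frac12$ at some grid point. The grid is therefore an $(e^{-t},2)$-set. By Theorem~\ref{thm}(a), $\nu_\Y$ is at most $C$ times surface area everywhere, and at most $Cb^2$ times surface area within distance $\rho/8$ of the edges. Since $b$ is arbitrary, the proof is complete.
\end{proof}

Consequently, no stable family on a box that is asymptotically uniform, or whose limiting density is bounded below, can be asymptotically minimal. It uses more points than necessary by a fixed factor greater than one.

\section{Examples}

\subsection{Concentric balls}

In the setting of \cite{XC}, $\phi=r_1|z|^2$ and $\psi=r_2|z|^2$. The function $u$ is the convex envelope of the obstacle in the variable $\log|z|^2$. The common tangent to its two branches has slope $a=1/\log(r_2/r_1)$, so $S=\{r_2|z|^2\leqslant a\}$. Both measures are uniform and $\kappa=a^2$, in agreement with the multipole expansion. The selection rule of \cite{XC} calls for $(2+o(1))\kappa t^2$ points, which is twice the minimum.

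\subsection{Eccentric balls}

Let $\D$ be the unit ball and let $\X$ be any ball in its interior. There is a M\"obius automorphism $\Phi$ of $\D$ that maps $\X$ to a concentric ball, say of radius $\rho$. Put $x_*=\Phi^{-1}(0)$, and let $|\Phi'|$ be the conformal factor. Then
\[
K(x,y)=|\Phi'(x)|^{1/2}|\Phi'(y)|^{1/2}K(\Phi x,\Phi y).
\]
By the maximum principle, the points $Y_n$ lie on $\Gamma$, and \eqref{eq:set} then involves only values on $\Gamma$. So $\Phi$ preserves \eqref{eq:set} up to constant factors, and $\nu_\Y$ is the pullback of a uniform measure. Its density is
\[
\frac1{4\pi\log^2\rho}\,\frac{(1-|x_*|^2)^2}{|y-x_*|^4}.
\]
As $\X$ shrinks to $x_*$, the normalized electrostatic charge on $\Gamma$ tends to the Poisson kernel, which is proportional to $|y-x_*|^{-3}$. The planar rule of following the electrostatic charge therefore fails in 3D.

\section{Conclusion}

For every convex pair, the geometry determines a least possible local density of stable proxy points, and another of stable representative points. Maximal volume points attain both densities, and so does every stable selection of asymptotically minimal size. The result is asymptotic, and we obtain no rate of convergence. For nonsmooth bodies the measures are identified as limits of \eqref{eq:density}, not in closed form. The statement about representative points concerns an ID valid for all sources in $\X$, and not one for a prescribed finite source set. Convexity is essential to the plane wave representation \eqref{eq:inv}, and our argument does not decide whether a limiting distribution exists for general nonconvex regions.

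\end{document}
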